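\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Finding Equilibria Where Optimism Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic Mirror Descent (OMD) was proposed as a cure for cycling in adversarial training, supported by a theorem about bilinear games. In nonconvex-nonconcave games, finding even a first-order equilibrium is now known to be intractable in the worst case. We study the average case. The payoff is an arbitrary quadratic form plus an isotropic Gaussian polynomial of any fixed degree, and each player is confined to a Euclidean ball. We prove that, with high probability in high dimension, an $\eps$-equilibrium can be found with $\mathrm{poly}(1/\eps)$ gradient evaluations, however strong the nonconvexity. The number of evaluations does not depend on the dimension. We also prove that optimism cannot achieve this. For a bilinear game with a random nonlinear term, we compute exactly the smallest equilibrium gap reachable in a dimension-free number of steps by methods that treat the two players alike. These include OMD, extragradient, momentum, anchoring and Optimistic Adam. The gap becomes positive at an explicit phase transition.
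\end{abstract}

\section{Introduction}

Training a Generative Adversarial Network means solving a zero-sum game in many variables, and simultaneous gradient descent often oscillates instead of solving it. Daskalakis, Ilyas, Syrgkanis and Zeng \cite{DISZ} asked for a training method whose final iterate is close to equilibrium, since averaging is of no use without convexity. They proposed Optimistic Mirror Descent \cite{Popov,RS}, analyzed it in bilinear games, and introduced Optimistic Adam for deep networks.

The convex-concave case is now well understood, with tight last-iterate rates \cite{GPD,COZ}. Guarantees for nonconvex-nonconcave games assume structure such as a weak Minty condition \cite{DDJ}. Without structure, the known results are mostly negative. Standard methods can be attracted to spurious cycles \cite{HMC}. Computing a first-order equilibrium is PPAD-hard with coupled constraints \cite{DSZ}, and also on a product of boxes \cite{BC}, where it requires exponentially many gradient queries \cite{BCCH}. In minimization, by contrast, gradient descent always finds an $\eps$-stationary point in $O(1/\eps^2)$ steps.

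The hard instances are carefully engineered, so they leave two questions open. Does optimism work in a \emph{typical} high-dimensional nonconvex game? If it does not, does anything? We answer both for the standard model of a typical landscape, the isotropic Gaussian polynomial, also called the mixed $p$-spin model. Related spin glasses have been proposed as models of the GAN loss \cite{BKMN}.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, is that these games are tractable. For every quadratic part, every strength and degree of the random part, every split of the variables between the players and every pair of radii, $\mathrm{poly}(1/\eps)$ gradient evaluations suffice to find an $\eps$-equilibrium. There is no convexity, monotonicity, Minty or smallness assumption. To our knowledge this is the first such average-case guarantee for min-max optimization.

Our second result, Theorem~\ref{thm:barrier}, locates the limit of optimism. We add a random polynomial to the bilinear game that motivates \cite{DISZ}, and give a formula for the best gap attainable by any coordinatewise first-order rule shared by the two players. Past a sharp threshold this gap is positive, whatever the step sizes, momentum or predictors. The algorithm of Theorem~\ref{thm:main} escapes the barrier by moving randomly along directions in which the Hessian of the Lagrangian is nearly zero.

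Several of our tools come from spin glass optimization. Subag \cite{Subag} introduced small orthogonal steps along Hessian eigenvectors. Montanari and Subag \cite{MS} applied them to random equations, and Jekel, Sandhu and Shi \cite{JSS} sample such steps with a resolvent covariance. A fixed-point stage followed by an incremental stage appears in Sellke \cite{Sellke}. The closest work is by Huang and Sellke \cite{HS}. Under a strong external field, they find approximate critical points with every sign pattern on a product of spheres, and our first stage is a variant of their iteration. Their incremental stage, which handles the remaining regime, is designed for joint maximization. For opposing players we must instead work inside the spectrum of the Hessian, with no objective to improve, and meet the complementarity conditions of both players at once.

The analysis of first-order rules by Gaussian conditioning follows \cite{Bolt,CMW}. Transitions to chaos in random non-gradient dynamics and random games have long been studied in physics \cite{SCS,CKLP,GF}. Shugart and Altschuler \cite{SA} showed that treating the players differently improves convergence rates in convex-concave quadratic games. In our setting it decides whether the gap can be made small at all.

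\section{Preliminaries: Random Games and Optimistic Mirror Descent}

Write $z=(x,y)\in\R^{n_1}\times\R^{n_2}=\R^N$. Let $P_1,P_2$ be the projections onto the two blocks and let $S=P_1-P_2$. Norms are Euclidean or operator norms, and $\tau=\frac1N\operatorname{tr}$. Fix $Q_1,Q_2>0$ with $Q_1+Q_2=1$. The strategy space is
\[
Z=\{(x,y):\ \|x\|^2\le Q_1,\ \|y\|^2\le Q_2\}.
\]
Fix a polynomial $\kappa(q)=\sum_{p=0}^d\kappa_pq^p$ with nonnegative coefficients. The game is $\min_x\max_y f$, where
\begin{equation}\label{eq:model}
f(z)=\tfrac12z^TBz+H(z),\qquad
H(z)=\sum_{p=0}^d\sqrt{\frac{\kappa_p}{(p+1)N}}\,\ip{G^{(p+1)}}{z^{\otimes(p+1)}}.
\end{equation}
Here $B$ is any symmetric matrix with $\|B\|\le\beta$, and the tensors $G^{(p+1)}$ have independent standard Gaussian entries. At a fixed point $z$, $\|\nabla H(z)\|^2$ is close to $\kappa(\|z\|^2)$. We assume $\kappa_0>0$, since otherwise the origin is an equilibrium. We also assume $d\ge2$ and $\kappa_d>0$, so that the game is not quadratic.

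The function $q\kappa'(q)/\kappa(q)$ has positive derivative on $(0,\infty)$ and equals $1$ at a unique point $q_c$. The function $q/\kappa(q)$ increases on $[0,q_c]$ and decreases afterwards.

The vector field of the game is $F=S\nabla f=(\nabla_xf,-\nabla_yf)$. For $z\in Z$ define
\[
\gap(z)=\min\|F(z)+\mu_1P_1z+\mu_2P_2z\|,
\]
where the minimum is over $\mu_1,\mu_2\ge0$ with $\mu_j=0$ unless $\|P_jz\|^2=Q_j$. We call $z$ an \emph{$\eps$-equilibrium} if $\gap(z)\le\eps$. Then neither player has a feasible unit direction that improves its payoff at a rate above $\eps$. This is the usual first-order notion. It is equivalent, up to one projected gradient step and a constant factor, to being an approximate fixed point of projected gradient descent-ascent.

Throughout, $o(1)$ tends to zero in probability as $N\to\infty$, uniformly in $B,n_1,n_2$, and ``with high probability'' means with probability tending to one. Unless stated otherwise, constants depend only on $\kappa,\beta,Q_1$. A net argument bounds the operator norm of each $G^{(p+1)}$ by $O(\sqrt N)$. Hence, with high probability, all derivatives of $f$ have bounded operator norm on any fixed ball. We use this without further mention.

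\subsection{Optimism and Other Symmetric Algorithms}

Let $\Pi$ be the projection onto $Z$. Starting from $z_0=\hat z_1=0$, OMD performs
\begin{equation}\label{eq:omd}
z_t=\Pi(\hat z_t-\eta F(z_{t-1})),\qquad \hat z_{t+1}=\Pi(\hat z_t-\eta F(z_t)).
\end{equation}
Without projections this is the update $z_{t+1}=z_t-2\eta F(z_t)+\eta F(z_{t-1})$ of \cite{DISZ}.

In OMD both players apply the same rule to their own coordinates of $F$. To formalize this property, let $n_1=n_2=n$ and $Q_1=Q_2=\frac12$, and identify $(x,y)$ with $x+iy\in\C^n$. A \emph{symmetric algorithm} is a finite list of instructions, independent of $n$, that produces vectors $v_1,\dots,v_T$ and outputs $v_T\in Z$. Each $v_t$ is one of the following:
\begin{itemize}
\item[(a)] a fresh sample from $\mathcal N(0,I_N/N)$;
\item[(b)] $F(v_s)$ for some $s<t$;
\item[(c)] $\Pi(v_s)$ for some $s<t$;
\item[(d)] $n^{-1/2}\varphi(\sqrt n\,v_1,\dots,\sqrt n\,v_{t-1})$, applied coordinatewise, where $\varphi:\C^{t-1}\to\C$ is Lipschitz and $\varphi(iw)=i\varphi(w)$.
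\end{itemize}
Rule (d) includes all linear combinations, and every odd Lipschitz function applied by each player to its own coordinates. So the class contains gradient descent, OMD with any linear predictor, extragradient, momentum of either sign, anchoring and averaging. Step sizes may follow any schedule common to the players, and gradients may carry Gaussian noise. The class also contains Adam and Optimistic Adam with second-moment decay in $(0,1)$, when the step size and the denominator offset are positive multiples of the coordinate scale $n^{-1/2}$. It does not contain multiplication by $S$, which is complex conjugation.

\section{An Illustrative Example: A Bilinear Game with a Random Nonlinearity}\label{sec:example}

The WGAN that learns a Gaussian mean in \cite{DISZ} has payoff $\ip xy$, up to a sign and a linear term. In this section we take $n_1=n_2=n$, $Q_1=Q_2=\frac12$, $\beta\ge0$ and
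\begin{equation}\label{eq:example}
f(x,y)=\beta\ip xy+H(x,y).
\end{equation}
OMD does tolerate a substantial amount of nonconvexity.

\begin{proposition}\label{prop:omd}
Let $\beta=0$ and $\kappa'(1)<\kappa(1)$. For every $\eta>0$ there are $C$ and $\theta<1$ such that, for every fixed $t$, the iterates \eqref{eq:omd} satisfy $\gap(z_t)\le C\theta^t$ with high probability.
\end{proposition}

This threshold is sharp, and no symmetric modification of OMD moves it. Let $\ell_c=\sqrt{\kappa'(q_c)}=\min_{q>0}\sqrt{\kappa(q)/q}$ and
\[
\mathcal A(q)=\begin{cases}\sqrt{q\kappa(q)},&q\le q_c,\\[2pt]
q_c\ell_c+\int_{q_c}^q\sqrt{\kappa'(a)}\,da,&q>q_c.\end{cases}
\]
The same function gives the energy reached by spin glass optimization algorithms \cite{Sellke}. Define $\eps_*\ge0$ by
\begin{equation}\label{eq:star}
\eps_*^2=\min_{(q,\ell)}\ \big\{\kappa(q)-2\ell\mathcal A(q)+\ell^2q\big\},
\end{equation}
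where $(q,\ell)$ ranges over $([0,1]\times\{\beta\})\cup(\{1\}\times[\beta,\infty))$.

\begin{theorem}[The Limit of Optimism]\label{thm:barrier}
Consider the game \eqref{eq:example} and any $\eps>0$. The output of every symmetric algorithm has gap at least $\eps_*-\eps$ with high probability. The output of some symmetric algorithm has gap at most $\eps_*+\eps$ with high probability. Moreover,
\[
\eps_*>0\quad\Longleftrightarrow\quad \kappa'(1)>\kappa(1)\ \text{ and }\ \beta<\ell_c.
\]
\end{theorem}

For instance, $\beta=0$ and $\kappa(q)=1+4q^2$ give a random cubic game with $\eps_*=\frac23(\sqrt2-1)\approx0.276$. In high dimension, no fixed number of iterations of OMD or Optimistic Adam gets below this value, at the last, best or averaged iterate. Both results are proved in Appendix~\ref{app:barrier}.

\section{Equilibria in a Dimension-Free Number of Steps}\label{sec:main}

We return to the general game \eqref{eq:model}. The algorithm knows $B$, $\kappa$ and $Z$, and sees $H$ only through evaluations of $\nabla f$.

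\begin{theorem}[Random Min-Max Games Are Tractable]\label{thm:main}
Fix $\kappa$, $\beta$ and $Q_1$. There are a constant $C$ and a randomized algorithm with the following property. For every $\eps\in(0,1)$, the algorithm makes at most $C\eps^{-20}$ gradient evaluations and outputs an $\eps$-equilibrium with probability tending to one as $N\to\infty$, uniformly over $n_1+n_2=N$ and $\|B\|\le\beta$. It uses $C_\eps\,\mathrm{poly}(N)$ further arithmetic operations.
\end{theorem}

We have not optimized the exponent. For $\lambda\in\R^2$ put $B_\lambda=B+\lambda_1P_1-\lambda_2P_2$. The algorithm maintains a point $z$ and a scalar $c$ for which
\begin{equation}\label{eq:res}
r=(B_\lambda+c)z+\nabla H(z)
\end{equation}
is small. Since $Sr=F(z)+(\lambda_1+c)P_1z+(\lambda_2-c)P_2z$, such a point is nearly stationary with multipliers $\lambda_1+c$ and $\lambda_2-c$. The difficulty is to reach the correct radii with multipliers of the correct sign. There are three ingredients.

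\paragraph{A fixed-point iteration.} A message-passing iteration makes $r$ small. It is stable only while $\|z\|^2\le q_c$.

\paragraph{A random walk.} To go further out, we take small random steps $u$ with $(B_\lambda+c+\nabla^2H(z))u\approx0$. Each step increases $\|z\|^2$ and barely changes $r$ to first order. The second-order drift of $r$ turns out to be parallel to $z$, so adjusting $c$ cancels it. We show that, under this adjustment, the supply of nearly flat directions never runs out.

\paragraph{A planar fixed-point problem.} The final radii and multipliers are predictable continuous functions of $\lambda$. The Poincar\'e--Miranda theorem gives a $\lambda$ for which they satisfy complementarity. Thus the $N$-dimensional fixed-point problem reduces to a two-dimensional one, which is solved before any query is made.

\medskip
The proof is in Appendix~\ref{app:main}. Our results have three limits. The equilibria are first-order, as in the worst-case lower bounds, and need not be local Nash equilibria. The accuracy is fixed as the dimension grows. Finally, Theorem~\ref{thm:barrier} does not cover unequal learning rates, alternating updates, or a number of iterations that grows with $n$.

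\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use three lemmas, proved in Appendix~\ref{app:omitted}. The first describes $\nabla H$ on an adaptively chosen subspace of fixed dimension $k$. For a multi-index $\alpha\in\mathbb N^k$ with $|\alpha|\le d$, put $c_\alpha=(\kappa_{|\alpha|}|\alpha|!/\alpha!)^{1/2}$. The \emph{level} of $\alpha$ is the position of its last nonzero entry, and $\alpha=0$ has level $0$.

\begin{lemma}\label{lem:cond}
One can construct independent vectors $g_\alpha\sim\mathcal N(0,I_N/N)$, level by level, together with orthonormal vectors $e_1,\dots,e_k$, as follows. Each $e_{j+1}$ may be any prescribed function of the $g_\alpha$ of level at most $j$ and of outside randomness independent of $H$. The $g_\alpha$ are independent of that randomness. For $z=\sum a_je_j$ in $V=\operatorname{span}(e_1,\dots,e_k)$, let $\gamma(z)=\sum_\alpha c_\alpha a^\alpha g_\alpha$. Then, uniformly on bounded subsets of $V$,
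\begin{align}
\nabla H(z)&=\gamma(z)+D\gamma(z)^Tz+o(1),\label{eq:cond}\\
\ip{\gamma(z)}{A\gamma(z')}&=\tau(A)\,\kappa(\ip z{z'})+o(1),\label{eq:kernel}
\end{align}
for any deterministic matrix $A$ of bounded norm. Here $D\gamma(z)^Tz$ is the gradient at $w=z$ of the function $w\mapsto\ip{\gamma(w)}z$ on $V$.
\end{lemma}

For $\im\omega>0$ define
\[
R(\omega)=(B_\lambda-\omega)^{-1},\quad m=\tau(R),\quad s=\tau(|R|^2)=\frac{\im m}{\im\omega},\quad p_j=\frac{\tau(P_j|R|^2)}s,
\]
where $|R|^2=RR^*$. Note that $p_1+p_2=1$, $|m|\le\sqrt s$ and $|m'|\le s\le(\im\omega)^{-2}$. The second lemma holds at all points of a sphere at once, so it applies to points that depend on $H$.

\begin{lemma}\label{lem:res}
Let $\lambda$, $q>0$ and $\omega$ be deterministic, with $\im\omega>0$ and with $\|\lambda\|,q,1/q,|\omega|$ bounded. Put $t=\kappa'(q)$ and $\zeta=\omega-tm(\omega)$. Suppose $\im\zeta=(1-ts(\omega))\im\omega$ is at least a positive constant. Let $W(z)=(B_\lambda+\nabla^2H(z)-\zeta)^{-1}$. Then, uniformly over $\|z\|^2=q$ and $\|v\|\le1$,
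\begin{align}
\tau(P_jW(z))&=\tau(P_jR(\omega))+o(1),\label{eq:share}\\
\tau\big(W(z)\,\nabla^3H(z)[v]\big)&=-m(\omega)^2\kappa''(q)\ip zv+o(1).\label{eq:drift}
\end{align}
\end{lemma}

The third lemma is deterministic. It provides the schedule of the walk.

\begin{lemma}\label{lem:curve}
Let $\im\omega_0>0$, $t_0>0$ and $\varrho=t_0s(\omega_0)<1$. There is a curve $\omega(t)$, $t\ge t_0$, starting at $\omega_0$ and depending smoothly on $(\lambda,\omega_0,t_0)$, along which $\im\omega$ increases and
\[
t\,s(\omega)=\varrho,\qquad
\frac d{dt}\big(t\re m(\omega)-\re\omega\big)=\re m(\omega),\qquad
\Big|\frac{d\omega}{dt}\Big|\le\frac1{\varrho(1-\varrho)\im\omega_0}.
\]
\end{lemma}

Let $\delta$ be a small constant multiple of $\eps$. The constants $C$ and $O(\cdot)$ below do not depend on $\delta$.

\subsection{Choosing $\lambda$}

Put $q^-=q_c-2\delta^2$, $q^+=q_c-\delta^2$ and $s^+=q^+/\kappa(q^+)$. For each $\lambda\in\R^2$ we define a schedule.

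Let $b$ be the smallest number at least $\delta$ with $s(ib)\le s^+$, and put $\omega_0=ib$. Since $s(ib)$ is strictly decreasing in $b$, this choice is continuous in $\lambda$. Define $q_0\in(0,q^+]$ and $\bar q$ by
\[
\frac{q_0}{\kappa(q_0)}=s(\omega_0),\qquad \bar q=q_0+\frac{2\max(q_0-q^-,0)}{\delta^2}.
\]
The first stage will end at squared radius $q_0$ and the walk at $\bar q$. Apply Lemma~\ref{lem:curve} with $t_0=\kappa'(q_0)$, so that $\varrho=q_0\kappa'(q_0)/\kappa(q_0)<1$. For $q\in[q_0,\bar q]$ write $\omega_q=\omega(\kappa'(q))$ and $c(q)=\kappa'(q)\re m(\omega_q)-\re\omega_q$. Then
\begin{equation}\label{eq:c}
c(q_0)=\kappa'(q_0)\re m(\omega_0),\qquad c'(q)=\kappa''(q)\re m(\omega_q).
\end{equation}
The predicted squared radii and multipliers are
\[
\hat Q_j=q_0p_j(\omega_0)+\int_{q_0}^{\bar q}p_j(\omega_q)\,dq,\qquad
\mu_1=\lambda_1+c(\bar q),\qquad\mu_2=\lambda_2-c(\bar q).
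\]
They are continuous in $\lambda$, and $\hat Q_1+\hat Q_2=\bar q$.

The following bounds hold for all $\lambda\in\R^2$. Along the schedule $s\le s^+\le C$, so $|m|\le C$, and $|c|\le C$ by \eqref{eq:c}. Also $|\omega_0|\le\max(\delta,1/\sqrt{s^+})\le C$. If $\bar q>q_0$, then $q_0\in[q^-,q^+]$ and therefore
\begin{equation}\label{eq:marginal}
\delta^2/C\le1-\varrho\le C\delta^2,\qquad s(\omega_q)=\varrho/\kappa'(q)\ge1/C.
\end{equation}
The last inequality bounds $\im\omega_q$, and the definition of $c$ bounds $\re\omega_q$. So $|\omega_q|\le C$ in all cases.

Now suppose $|\lambda_j|=\Lambda$. Multiplying $(B_\lambda-\omega)R=I$ by $P_j$ gives
\[
\pm\Lambda P_jR=P_j-P_j(B-\omega)R.
\]
Taking Frobenius norms, $\tau(P_j|R|^2)\le C/\Lambda^2$ along the schedule. Since $q_0p_j(\omega_0)=\kappa(q_0)\tau(P_j|R(\omega_0)|^2)$, it follows from \eqref{eq:marginal} that $\hat Q_j\le C/\Lambda^2$. Hence, for a large constant $\Lambda$, the function
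\[
\Theta_j(\lambda)=\min(\mu_j,\ Q_j-\hat Q_j)
\]
is positive when $\lambda_j=\Lambda$ and negative when $\lambda_j=-\Lambda$. By the Poincar\'e--Miranda theorem, $\Theta_1$ and $\Theta_2$ have a common zero in $[-\Lambda,\Lambda]^2$.

The schedule is built from normalized traces of resolvents with $\im\omega\ge\delta$, through the explicit differential equation in the proof of Lemma~\ref{lem:curve}. Also $|\partial_bs(ib)|\ge2\delta s^2$. So the $\Theta_j$ are Lipschitz on the square, with a constant that depends on $\delta$ but not on $N$. A grid search therefore finds, in $C_\delta\,\mathrm{poly}(N)$ operations and without queries, a $\lambda$ with
\begin{equation}\label{eq:compl}
|\Theta_1(\lambda)|\le\delta,\qquad|\Theta_2(\lambda)|\le\delta.
\end{equation}
Fix this $\lambda$, which is deterministic. We have $\bar q\le1+2\delta<2$. This forces $q_0<q^+$, and hence $\omega_0=i\delta$. Since $\|B_\lambda\|\le C$, we also have $q_0\ge1/C$.

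\subsection{The Fixed-Point Stage}

Write $s_0=s(i\delta)$. Let $A=\operatorname{sgn}(B_\lambda)(B_\lambda^2+\delta^2)^{-1/2}$, with $\operatorname{sgn}(0)=1$, so that $A^2=|R(i\delta)|^2$. Applying the inequality $0\le1-|x|/\sqrt{x^2+\delta^2}\le\delta/\sqrt{x^2+\delta^2}$ to the eigenvalues of $B_\lambda$ gives
\begin{equation}\label{eq:A}
\tau\big((B_\lambda A-I)^2\big)\le\delta^2s_0,\qquad|\tau(A)-\re m(i\delta)|\le\delta s_0.
\end{equation}
Let $a_{-1}=a_0=0$ and $a_{h+1}=s_0\kappa(a_h)$ for $h\ge0$. Starting from $z_{-1}=z_0=0$, the algorithm computes
\begin{equation}\label{eq:amp}
z_{h+1}=-A\big(\nabla H(z_h)+\tau(A)\kappa'(a_{h-1})z_{h-1}\big).
\end{equation}

To analyze it, consider first the ideal sequence $z_{h+1}=-A\gamma(z_h)$, choosing $e_h$ in Lemma~\ref{lem:cond} so that $z_h\in\operatorname{span}(e_1,\dots,e_h)$. By \eqref{eq:kernel} and induction,
\[
\ip{z_h}{z_{h'}}=a_{\min(h,h')}+o(1),\qquad\|P_jz_h\|^2=a_h\,p_j(i\delta)+o(1).
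\]
For $h\ge1$, \eqref{eq:kernel} also gives $\ip{\gamma(w)}{z_h}=-\tau(A)\kappa(\ip w{z_{h-1}})+o(1)$. Both sides are polynomials of bounded degree in boundedly many variables, so we may differentiate in $w$. Then \eqref{eq:cond} yields
\begin{equation}\label{eq:onsager}
\nabla H(z_h)=\gamma(z_h)-\tau(A)\kappa'(a_{h-1})z_{h-1}+o(1).
\end{equation}
So the ideal sequence satisfies \eqref{eq:amp} up to $o(1)$. By Lipschitz continuity, the two sequences agree up to $o(1)$ for any fixed number of steps.

The map $a\mapsto s_0\kappa(a)$ fixes $q_0$ and has slope at most $\varrho\le1-\delta^2/C$ on $[0,q_0]$. After $h=O(\delta^{-2}\log(1/\delta))$ steps we have $q_0-\delta^2\le a_{h-1}\le a_h\le q_0$. Then $\|z_h-z_{h-1}\|$ and $\|\gamma(z_h)-\gamma(z_{h-1})\|$ are $O(\delta)$. By \eqref{eq:kernel} and \eqref{eq:A}, $B_\lambda z_h=-\gamma(z_{h-1})+O(\delta)$. Adding \eqref{eq:onsager} and using \eqref{eq:c} and \eqref{eq:A}, we obtain
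\[
\|(B_\lambda+c(q_0))z_h+\nabla H(z_h)\|=O(\delta).
\]
Rescale $z_h$ to have squared norm exactly $q_0$, and call the result $z^0$. It satisfies the same bound, and $\|P_jz^0\|^2=q_0p_j(\omega_0)+O(\delta)$.

\subsection{The Random Walk}

Skip this stage if $\bar q=q_0$. Otherwise let $K=\lceil\delta^{-6}\rceil$ and $\xi=\sqrt{(\bar q-q_0)/K}\le2\delta^3$. At step $k=0,\dots,K-1$, put
\[
q=q_0+k\xi^2,\qquad\omega=\omega_q,\qquad\zeta=\omega-\kappa'(q)m(\omega).
\]
Then $\re\zeta=-c(q)$ and $\im\zeta=(1-\varrho)\im\omega\ge\delta^3/C$. Let
\[
M=B_\lambda+c(q)+\nabla^2H(z^k),\qquad W=(M-i\im\zeta)^{-1}.
\]
Draw fresh $g,g'\sim\mathcal N(0,I_N/N)$ and set
\[
u=\frac{\re\big(W(g+ig')\big)}{\|\re\big(W(g+ig')\big)\|},\qquad z^{k+1}=z^k+\xi u.
\]

Given $H$ and $z^k$, the numerator of $u$ is Gaussian with covariance $|W|^2/N$, and $|W|^2=\im W/\im\zeta$. For fixed $\delta$, the eigenvalues of $|W|^2$ are bounded above and below. By Chebyshev's inequality, for any bounded vector $v$ and bounded symmetric matrix $Y$ determined by $H$ and $z^k$,
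\begin{equation}\label{eq:u}
\ip uv=o(1),\qquad\ip u{Yu}=\frac{\tau(Y|W|^2)}{\tau(|W|^2)}+o(1)=\frac{\im\tau(YW)}{\im\tau(W)}+o(1).
\end{equation}
In particular $\|z^k\|^2=q+o(1)$ by induction. By Lipschitz continuity in $z$, Lemma~\ref{lem:res} applies at $z^k$. Combining it with \eqref{eq:u} and \eqref{eq:marginal} gives
\begin{align}
\|P_ju\|^2&=p_j(\omega)+o(1),\label{eq:u1}\\
\|Mu\|^2&\le\frac1{\tau(|W|^2)}+o(1)=\frac{1-\varrho}{s(\omega)}+o(1)\le C\delta^2+o(1),\label{eq:u2}\\
\nabla^3H(z^k)[v,u,u]&=-2\kappa''(q)\re m(\omega)\,\ip{z^k}v+o(1).\label{eq:u3}
\end{align}
For \eqref{eq:u2} we used $M^2|W|^2\preceq I$. By \eqref{eq:c}, the right side of \eqref{eq:u3} is $-2c'(q)\ip{z^k}v+o(1)$.

Lemma~\ref{lem:curve} gives $|d\omega_q/dq|\le C\delta^{-3}$. Hence $|c''|\le C\delta^{-3}$, and $q\mapsto p_j(\omega_q)$ is $C\delta^{-4}$-Lipschitz. By \eqref{eq:u} and \eqref{eq:u1}, each step adds $\xi^2p_j(\omega)+o(1)$ to $\|P_jz^k\|^2$. Comparing the resulting Riemann sum with its integral,
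\begin{equation}\label{eq:radii}
\|P_jz^K\|^2=\hat Q_j+O(\delta).
\end{equation}

Let $r^k$ be the residual \eqref{eq:res} at $z^k$ with $c=c(q)$. We have $c(q+\xi^2)-c(q)=\xi^2c'(q)+O(\xi^3)$, so Taylor's theorem gives
\[
r^{k+1}-r^k=\xi Mu+\xi^2\Big(\tfrac12\nabla^3H(z^k)[u,u]+c'(q)z^k\Big)+O(\xi^3).
\]
Take the inner product with $r^k$. The first term contributes $o(1)$ by \eqref{eq:u}. The two parts of the second term cancel up to $o(1)$, by \eqref{eq:u3} with $v=r^k$. Also $\|r^{k+1}-r^k\|^2\le C\xi^2\delta^2+o(1)$ by \eqref{eq:u2}. Therefore
\begin{align*}
\|r^{k+1}\|^2&\le\|r^k\|^2+C\xi^3\|r^k\|+C\xi^2\delta^2+o(1)\\
&\le(1+\xi^2)\|r^k\|^2+C'\xi^2\delta^2+o(1).
\end{align*}
Since $K\xi^2\le2$, $K$ is independent of $N$, and $\|r^0\|=O(\delta)$, we conclude that $\|r^K\|=O(\delta)$ with high probability.

\subsection{Output and Cost}

The last point $z$ satisfies \eqref{eq:radii} and $\|F(z)+\mu_1P_1z+\mu_2P_2z\|=O(\delta)$. By \eqref{eq:compl}, $\mu_j\ge-\delta$ and $\hat Q_j\le Q_j+\delta$. If $\hat Q_j\ge Q_j-\delta$, rescale block $j$ onto its sphere and replace $\mu_j$ by $\max(\mu_j,0)$. Otherwise $|\mu_j|\le\delta$, and we project block $j$ onto its ball and replace $\mu_j$ by $0$. All these changes are $O(\delta)$ and the multipliers are bounded. So the output has gap $O(\delta)\le\eps$.

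It remains to count queries. Since $\nabla f$ is a polynomial of degree $d$, interpolation along a line gives an exact Hessian-vector product from $d+1$ gradients. To apply $W$ we solve a system with matrix $M^2+(\im\zeta)^2$, whose condition number is $O(\delta^{-6})$. Gradient descent does this to precision $e^{-L}$ with $O(\delta^{-6}(L+\log(1/\delta)))$ products. Near the exact trajectory, each step of the walk is a $\delta^{-O(1)}$-Lipschitz function of $z^k$. So taking $L=O(K\log(1/\delta))$ changes $z^K$ by at most $\delta$. The total over $K$ steps is $O(\delta^{-18}\log(1/\delta))$ gradients, which dominates the first stage. \qed

\section{Proofs for the Illustrative Example}\label{app:barrier}

In the game \eqref{eq:example}, $F(z)=\Phi(z)-i\beta z$ with $\Phi=S\nabla H$. Write $(\cdot,\cdot)$ for the Hermitian product on $\C^n$, whose real part is $\ip\cdot\cdot$. For symmetric algorithms, the contributions of the two players to the term $D\gamma(z)^Tz$ in \eqref{eq:cond} cancel. This leads to the following lemma, proved in Appendix~\ref{app:omitted}.

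\begin{lemma}\label{lem:sym}
For every symmetric algorithm there are random complex subspaces $\{0\}=U_0\subseteq\dots\subseteq U_{T+1}$ of bounded dimension, with orthogonal projections $E_h$, such that each $v_h$ is within $o(1)$ of $U_h$ and $\|v_h\|$ converges in probability to a constant. Moreover, uniformly on bounded sets,
\begin{itemize}
\item[(i)] $\ip z{Sz'}=o(1)$ for $z,z'\in U_{T+1}$;
\item[(ii)] $(\Phi(z),\Phi(z'))=\kappa(\ip z{z'})+o(1)$ for $z,z'\in U_T$;
\item[(iii)] $E_{h+1}\Phi(z)=\Phi(E_hz)+o(1)$ for $z\in U_T$ and $0\le h\le T$.
\end{itemize}
\end{lemma}

By (i), the two blocks of every $v_h$ have the same norm up to $o(1)$. So $\Pi$ acts on $v_h$, up to $o(1)$, as the projection onto the unit ball.

\subsection{Proof of Theorem~\ref{thm:barrier}}

\paragraph{The threshold.}
Let $\nu(a)=\sqrt{\kappa'(\max(a,q_c))}$. Since $\kappa(q_c)=q_c\ell_c^2$, the expression minimized in \eqref{eq:star} equals
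\begin{equation}\label{eq:forms}
\big(\sqrt{\kappa(q)}-\ell\sqrt q\big)^2\ \text{ if }q\le q_c,\qquad\int_0^q(\nu(a)-\ell)^2\,da\ \text{ if }q>q_c.
\end{equation}
The integral is positive because $\kappa'$ is strictly increasing. The minimum is attained, so $\eps_*=0$ exactly when some admissible pair has $0<q\le q_c$ and $\ell^2=\kappa(q)/q$. On $(0,q_c]$ the ratio $\kappa(q)/q$ decreases from $\infty$ to $\ell_c^2$. Thus such a pair always exists if $q_c\ge1$. If $q_c<1$, which means $\kappa'(1)>\kappa(1)$, it exists exactly when $\beta\ge\ell_c$.

\paragraph{Lower bound.}
Let $z=E_Tv_T=v_T+o(1)$, $q=\|z\|^2$ and $a_h=\|E_hz\|^2$. By (ii) and (iii), $\|E_{h+1}\Phi(z)\|^2=\kappa(a_h)+o(1)$. Decompose $z$ and $\Phi(z)$ along the orthogonal spaces $U_{h+1}\ominus U_h$. With the convention $\kappa(a_{-1})=0$,
\[
|(\Phi(z),z)|\le\sum_{h=0}^{T-1}\sqrt{\big(\kappa(a_h)-\kappa(a_{h-1})\big)(a_{h+1}-a_h)}+o(1).
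\]
The sum is at most $\mathcal A(q)$. For $q\le q_c$ this is the Cauchy--Schwarz inequality. For $q>q_c$, since $\nu$ is nondecreasing, the sum is at most
\[
\frac12\sum_h\Big[\frac{\kappa(a_h)-\kappa(a_{h-1})}{\nu(a_h)}+\nu(a_h)(a_{h+1}-a_h)\Big]
\le\frac12\Big[\frac{\kappa(0)}{\ell_c}+\int_0^q\frac{\kappa'}\nu+\int_0^q\nu\Big]=\mathcal A(q).
\]

The multipliers $\mu_1,\mu_2$ that attain $\gap(v_T)$ are bounded. Put $\mu=(\mu_1+\mu_2)/2$ and $\ell=|\mu-i\beta|\ge\beta$. Then
\[
\gap(v_T)=\big\|\Phi(z)+(\mu-i\beta)z+\tfrac12(\mu_1-\mu_2)Sz\big\|+o(1).
\]
By (iii) with $h=T$, the sum of the first two terms is within $o(1)$ of $U_{T+1}$. By (i) it is asymptotically orthogonal to $Sz$. Hence
\[
\gap(v_T)^2\ge\kappa(q)-2\ell\mathcal A(q)+\ell^2q-o(1).
\]
If the limit of $q$ is less than $1$, then $v_T$ is interior to $Z$ with high probability, so $\mu=0$ and $\ell=\beta$. Otherwise $q=1+o(1)$. In both cases the right side is at least $\eps_*^2-o(1)$.

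\paragraph{Upper bound.}
Let $(q,\ell)$ attain the minimum. If $q=0$, output $0$. Otherwise put $\mu=\sqrt{\ell^2-\beta^2}$ and write $\mu-i\beta=\ell\sigma$ with $|\sigma|=1$. For positive weights $\nu_h$, consider the symmetric algorithm
\begin{equation}\label{eq:incr}
z_0=0,\qquad z_{h+1}=z_h-\frac{\Delta_h}{\sigma\nu_h},
\end{equation}
where $\Delta_0=\Phi(0)$ and $\Delta_h=\Phi(z_h)-\Phi(z_{h-1})$. By (ii) and induction, the $\Delta_h$ are asymptotically orthogonal, and $\ip{z_h}{z_{h'}}=a_{\min(h,h')}+o(1)$, where
\[
a_0=0,\qquad a_{h+1}-a_h=\frac{\kappa(a_h)-\kappa(a_{h-1})}{\nu_h^2}.
\]
Since $\Phi(z_h)+\ell\sigma z_h=\Delta_h+\sum_{j<h}(1-\ell/\nu_j)\Delta_j$, we get
\[
\|F(z_h)+\mu z_h\|^2=\kappa(a_h)-\kappa(a_{h-1})+\sum_{j<h}(\nu_j-\ell)^2(a_{j+1}-a_j)+o(1).
\]

If $q\le q_c$, take $\nu_h^2=\kappa(q)/q$ for all $h$. Then $a_{h+1}=q\kappa(a_h)/\kappa(q)$ increases to $q$, and the right side tends to the first expression in \eqref{eq:forms}.

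If $q>q_c$, take $\nu_h=\ell_c$ until $a_h$ is close to $q_c$ and the last increment $\chi=a_h-a_{h-1}$ is small. From then on take $\nu_h^2=(\kappa(a_h)-\kappa(a_{h-1}))/\chi$, so that every further increment equals $\chi$. Stop at the last $h$ with $a_h\le q$. As the first phase is made longer, the right side tends to the integral in \eqref{eq:forms}, by convergence of Riemann sums.

Finally, output $\Pi(z_h)$ if $q<1$, in which case $\mu=0$. If $q=1$, output $\Pi(2z_h)$, which is close to $z_h$ and lies on both spheres. \qed

\subsection{Proof of Proposition~\ref{prop:omd}}

Let $\ell=\sqrt{\kappa(1)}$ and $\rho=\kappa'(1)/\kappa(1)<1$. Run OMD together with $h$ steps of \eqref{eq:incr}, with $\sigma=1$ and constant weight $\ell$, as one symmetric algorithm. Let $z^*$ be the result of \eqref{eq:incr}. The relations below hold up to errors that vanish as $n\to\infty$ and then $h\to\infty$.

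We have $\|z^*\|=1$ and $\Phi(z^*)=-\ell z^*$. Put $e(v)=1-\ip v{z^*}$. Let $a,b$ be OMD iterates with $e(a),e(b)\le1$. By (ii) and the convexity of $\kappa$ on $[0,1]$,
\[
-\ip{\Phi(b)}{z^*}=\kappa(1-e(b))/\ell\ge\ell(1-\rho\,e(b)),\qquad\|a-\eta\Phi(b)\|\le1+\eta\ell.
\]
So $\ip{a-\eta\Phi(b)}{z^*}$ is nonnegative, and $\Pi$ divides it by at most $1+\eta\ell$. This gives
\[
e\big(\Pi(a-\eta\Phi(b))\big)\le\frac{e(a)+\eta\ell\rho\,e(b)}{1+\eta\ell}\le\theta^2\max(e(a),e(b)),\qquad\theta^2=\frac{1+\eta\ell\rho}{1+\eta\ell}.
\]
By induction $e(z_t)$ and $e(\hat z_{t+1})$ are at most $\theta^{2t}$, so both points are within $\sqrt2\,\theta^t$ of $z^*$. For large $t$, the point projected in \eqref{eq:omd} is close to $(1+\eta\ell)z^*$, so $z_t$ lies on both spheres. Then $\gap(z_t)\le\|\Phi(z_t)+\ell z_t\|\le C\theta^t$. Enlarging $C$ covers the remaining $t$. \qed

\section{Omitted Proofs}\label{app:omitted}

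\begin{proof}[Proof of Lemma~\ref{lem:cond}]
In any orthonormal coordinates $a_1,\dots,a_N$, the monomial coefficients of $H$ are independent centered Gaussians of variance $O(1/N)$. If $a_l$ does not occur in $a^\alpha$, the coefficient of $a^\alpha a_l$ has variance $c_\alpha^2/N$.

Let $V_j=\operatorname{span}(e_1,\dots,e_j)$. At step $j\ge0$ we reveal $\nabla H$ on $V_j$. Equivalently, we reveal the monomials of degree at most one in the variables orthogonal to $V_j$. By induction, the rest of $H$ conditionally retains its original law. That law is invariant under rotations of $V_j^\perp$, so the adaptively chosen $e_{j+1}$ can serve as the next basis vector.

If $\alpha$ has level $j$, the coefficients of $a^\alpha a_l$ with $l>j$ are first revealed at step $j$. Divide them by $c_\alpha$ to define the component of $g_\alpha$ in $V_j^\perp$, and draw its component in $V_j$ independently. If $c_\alpha=0$, draw all of $g_\alpha$ independently. The $g_\alpha$ of level $j$ are then independent of each other and of the past, which includes $e_1,\dots,e_j$. Equation \eqref{eq:kernel} follows from Chebyshev's inequality and the identity $\sum_\alpha c_\alpha^2a^\alpha(a')^\alpha=\kappa(\ip a{a'})$.

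By construction, $\nabla H(z)$ and $\gamma(z)$ have the same component in $V_j^\perp$ for every $z\in V_j$. This proves the part of \eqref{eq:cond} orthogonal to $V$.

For the part in $V$, group the monomials of $H|_V$ by their last variable $a_j$, and let $z_{<j}$ be the projection of $z$ onto $V_{j-1}$. The monomials of degree at least two in $a_j$ are unrevealed when $e_j$ is chosen, so their coefficients are $o(1)$. Those of degree one sum to $a_j\ip{e_j}{\nabla H(z_{<j})}=a_j\ip{e_j}{\gamma(z_{<j})}$. Also $\ip{e_j}{g_\alpha}=o(1)$ when $\alpha$ has level at least $j$. Hence $H(z)=\ip z{\gamma(z)}+o(1)$ on $V$, coefficient by coefficient. Differentiating along $V$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $G$ be a GOE matrix with off-diagonal variance $1/N$. We use the deformed semicircle law \cite{Pastur,Biane,KY} in the following form. If $\im\omega>0$ and $\zeta=\omega-tm(\omega)$ has positive imaginary part, then
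\[
\E\,\tau\big(P(B_\lambda+\sqrt t\,G-\zeta)^{-1}\big)-\tau(PR(\omega))\to0
\]
for deterministic $P$, uniformly when $\|P\|$, $\|B_\lambda\|$, $t$, $|\zeta|$ and $1/\im\zeta$ are bounded.

Let $\psi(x)$ be $(x-\zeta)^{-1}$ or $\log(x-\zeta)$, and let $\|P\|\le1$. Both functions are Lipschitz on $\R$, so $X\mapsto\tau(P\psi(X))$ is $O(N^{-1/2})$-Lipschitz in Frobenius norm on symmetric matrices. Put
\[
T(z)=\tau\big(P\psi(B_\lambda+\nabla^2H(z))\big).
\]
For fixed $z$, the variances in the previous proof show that the compression of $\nabla^2H(z)$ to $z^\perp$ is distributed as that of $\sqrt{\kappa'(\|z\|^2)}\,G$. The remaining row and column have expected squared norm $O(1)$. Hence
\[
\E\,T(z)=\E\,\tau\big(P\psi(B_\lambda+\sqrt{\kappa'(\|z\|^2)}\,G)\big)+O(N^{-1/2}).
\]

As a function of the Gaussian tensor entries, $T(z)$ is $O(1/N)$-Lipschitz. So it deviates from its mean by more than $\chi$ with probability $e^{-\Omega(\chi^2N^2)}$. A fixed ball has a $\chi$-net of size $(C/\chi)^N$, and $T$ is $O(1)$-Lipschitz in $z$ with high probability. A union bound gives $T=\E T+o(1)$ uniformly on the ball. Taking $P=P_j$ and $\psi(x)=(x-\zeta)^{-1}$ proves \eqref{eq:share}.

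Now take $P=I$ and $\psi(x)=\log(x-\zeta)$, keeping $\zeta$ fixed. Let $L(t')=\E\,\tau(\log(B_\lambda+\sqrt{t'}\,G-\zeta))$. On a fixed neighborhood of the sphere $\|z\|^2=q$, the function $T(z)-L(\kappa'(\|z\|^2))$ is uniformly $o(1)$ and has bounded second derivatives. By Taylor's theorem, its gradient is uniformly $o(1)$ on the sphere. The derivative of $T$ in direction $v$ is the left side of \eqref{eq:drift}. With $W_0=(B_\lambda+\sqrt t\,G-\zeta)^{-1}$, Gaussian integration by parts and the concentration of $\tau(W_0)$ give
\[
L'(t)=\frac{\E\,\tau(W_0G)}{2\sqrt t}=-\frac12\,\E\Big[\tau(W_0)^2+\frac{\tau(W_0^2)}N\Big]=-\frac{m(\omega)^2}2+o(1).
\]
The chain rule now yields \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
On the upper half-plane define $t=\varrho/s(\omega)$ and $w=t\,m'(\omega)$, so that $|w|\le\varrho$. Solve
\[
\dot\omega=i(1-\bar w)
\]
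from $\omega_0$. Since $|\dot\omega|\le2$ and $\im\dot\omega=1-\re w\ge1-\varrho$, the solution exists for all positive times and $\im\omega\to\infty$. Hence $t\to\infty$. Differentiating $s=\im m/\im\omega$ gives
\[
t\,(\im\omega)\,\dot s=\re w-|w|^2-\varrho(1-\re w)=-(1-\re w)(\varrho-\re w)-(\im w)^2.
\]
Moreover $\varrho-\re w=2t\,\tau((\im R)^2)\ge2t(\im m)^2=2ts^2(\im\omega)^2$. Therefore
\[
\dot t=-t\dot s/s\ge2\varrho(1-\varrho)\im\omega_0.
\]
So $t$ can be used as the parameter, and the bound on $|d\omega/dt|$ follows. Finally, the derivative of $t\re m-\re\omega$ is $\dot t\re m-\re((1-w)\dot\omega)$. The last term vanishes because $(1-w)\dot\omega=i|1-w|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
We maintain a finite list of \emph{generators}, which are independent $\mathcal N(0,I_N/N)$ vectors. We also maintain deterministic finite-dimensional complex spaces $\mathcal L_0=\{0\}\subseteq\mathcal L_1\subseteq\cdots$ of Lipschitz functions satisfying $\varphi(iw)=i\varphi(w)$. The space $U_h$ is obtained by applying $\mathcal L_h$ to the generators as in rule (d). The induction hypothesis is that $v_h$ is within $o(1)$ of the image of a fixed element of $\mathcal L_h$.

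By the law of large numbers, the map $\mathcal L_h\to U_h$ is asymptotically an isometry for the Gaussian $L^2$ norm. The Gaussian law is invariant under multiplication by $i$, so $\E[\varphi\tilde\varphi]=-\E[\varphi\tilde\varphi]=0$ for $\varphi,\tilde\varphi\in\mathcal L_h$. Since $\ip z{Sz'}=\re\sum_lz_lz'_l$, this proves (i).

Given $U_h$, apply Gram--Schmidt to the images of fixed nested real orthonormal bases of $\mathcal L_0,\dots,\mathcal L_h$. Use the resulting vectors as $e_1,e_2,\dots$ in Lemma~\ref{lem:cond}. On the event of vanishing probability that the images are dependent, complete them arbitrarily. Add the new vectors $Sg_\alpha$ to the generators, and include their coordinate functions in $\mathcal L_{h+1}$. Then $S\gamma(w)\in U_{h+1}$ for all $w\in U_h$. By (i), $\ip{\gamma(w)}z=o(1)$ for $w,z\in U_h$, and hence $D\gamma(z)^Tz=o(1)$. So \eqref{eq:cond} becomes
\begin{equation}\label{eq:fock}
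\Phi(z)=\sum_\alpha c_\alpha a^\alpha Sg_\alpha+o(1),\qquad z=\sum_ja_je_j\in U_h.
\end{equation}

Next we represent $v_{h+1}$, if $h<T$. For rule (a), add one generator and its coordinate function. For rule (b), use \eqref{eq:fock}, noting that the coordinates $a_j$ of $v_s$ converge to constants. For rule (c), property (i) shows that $\Pi$ acts on $v_s$ as a deterministic scalar, up to $o(1)$. For rule (d), add the composite function to $\mathcal L_{h+1}$. This completes the induction.

The generators are asymptotically orthonormal for the Hermitian product, so \eqref{eq:fock} gives (ii). For (iii), expand $\Phi(z)$ by \eqref{eq:fock} on $U_T$. The terms that involve only basis vectors of $U_h$ lie in $U_{h+1}$ and sum to $\Phi(E_hz)+o(1)$. Every other $Sg_\alpha$ is independent of the generators of $U_{h+1}$, so its projection onto $U_{h+1}$ is $o(1)$.
\end{proof}

\end{document}
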